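# Tight Exponential Bounds on the Demonstrations Needed for Imitation with Locally Correctable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Xu and Ma showed that, under locally correctable dynamics, a conservatively extrapolated value function keeps an imitator near the expert's states for any horizon, given a locally accurate model and cloned policy. We determine how many demonstrations any method needs when the model and the cloned policy are supplied for free. We consider deterministic systems with horizon $T$, Lipschitz constant $K>1$ in the state, dynamics and expert of smoothness $r$, and $m$-dimensional sets of expert states. The remaining parameters are fixed within stated ranges.

If the model may err by $CK^{-T}$, the minimax number of demonstrations is $\Theta(K^{mT/r})$. A learner that ignores both the model and correctability attains this rate. If the model errs by at most $cK^{-T}$, then $O(T)$ demonstrations suffice. When the state and action dimensions may grow linearly in $T$, the lower bound also holds for the total number of demonstrations and environment episodes. The obstacle is that correctability is defined relative to a set of states. If it holds relative to each trajectory, a small constant model error and $O(1)$ demonstrations suffice.

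## 1 Introduction

An imitator that makes small errors soon meets states on which it was not trained. Luo, Xu and Ma (2020) proposed to steer it back with a value function that decreases with the distance to $\mathcal U$, the set of states the expert can reach. Their guarantee needs a cloned policy that is accurate on $\mathcal U$, a model that is accurate near $\mathcal U$, and dynamics in which some action always moves a nearby state closer to $\mathcal U$. None of the required accuracies depends on the horizon. Their algorithm, VINS, tries to learn the value function from clean demonstrations by negative sampling.

The guarantee takes the value function as given, so it leaves open whether self-correction saves any data. One might expect large savings. The set $\mathcal U$ is low-dimensional and is needed only at constant resolution, so a few demonstrations cover nearly everything the expert will visit.

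We show that in the worst case there are no savings, unless the model is so accurate that feedback is unnecessary. Correction removes errors transverse to $\mathcal U$, but it leaves errors *along* $\mathcal U$. These can carry the imitator to a part of $\mathcal U$ that the expert visits with exponentially small probability. The imitator is then at a legitimate expert state, from which the task can be solved robustly, but it has no data on how $\mathcal U$ continues.

Under the assumptions of Section 4, our contributions are:

1. We prove the minimax rate $\Theta(K^{mT/r})$ for every smoothness order $r$, and we locate, within a constant factor, the model error at which the rate drops to $O(T)$ (Theorem 4.1).
2. We prove the lower bound for randomized, history-dependent learners with exponentially accurate models and cloned policies. In dimension proportional to $T$, it also covers learners that interact with the environment (Theorem 4.2).
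3. We give conditions under which self-correction does save data, with nearly matching bounds in terms of coverage in the Lipschitz case (Theorem 4.3).

## 2 Related Work

**Lower bounds for imitation.** Errors compound at most polynomially in discrete problems (Ross and Bagnell, 2010; Rajaraman et al., 2020; Foster et al., 2024). The closest work to ours is Simchowitz, Pfrommer and Jadbabaie (2025). They prove exponential compounding in continuous control, for restricted policies in stable systems and for all non-interactive learners in unstable ones. They point out that the learner's ignorance of the dynamics is essential to their results.

We borrow their idea of using a noiseless regression problem to force a small first error. Our learner, however, knows the dynamics near $\mathcal U$ to exponential accuracy and may query them. We also obtain the exact exponential rate. Their experts stabilize trajectories, while ours stabilize a set, so our result does not contain theirs. We know of no earlier exponential lower bound under the hypotheses of Luo et al.

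**Correcting an imitator.** DAgger and DART collect expert labels at perturbed states (Ross et al., 2011; Laskey et al., 2017). Zhang et al. (2025) analyze noise injection and action chunking under stability assumptions. Methods closer to VINS use a learned model in place of additional labels (Chang et al., 2021; Ke et al., 2024). Kang et al. (2022) observe that greedily staying near the data can fail over long horizons. Our lower bound applies to every planner, greedy or not. Parts of an attractor that are almost never visited are also studied in dynamical systems (Ilyashenko and Negut, 2010).

**Regression and planning.** Rates for noiseless nonparametric regression are classical (Kohler and Krzyżak, 2013), as is local polynomial fitting on an unknown manifold (Bickel and Li, 2007). Our upper bound uses barycentric spanners (Awerbuch and Kleinberg, 2008) to avoid density assumptions. Our $O(T)$ bound uses a missing-mass argument, as Rajaraman et al. (2020) do in the tabular case.

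## 3 Problem Setup and Challenges

States lie in $\mathbb R^d$, actions lie in $\mathbb R^k$, and norms are Euclidean. We write $\mathcal N_\varepsilon(Y)$ for the closed $\varepsilon$-neighborhood of $Y$. The dynamics are $s_{t+1}=M^\star_t(s_t,a_t)$ for $0\le t<T$. Indexing by time is a convenience: Appendix C puts our hard instances in the time-invariant form of Luo et al.

The initial distribution $D$ has compact support $\mathcal U_0$. The deterministic expert $\pi^{\rm e}$ generates the sets
$$\mathcal U_{t+1}=\{M^\star_t(s,\pi^{\rm e}_t(s)):s\in\mathcal U_t\}.$$
A trajectory *succeeds* if $s_T\in\mathcal G$, where the goal set $\mathcal G$ contains $\mathcal N_\varepsilon(\mathcal U_T)$. With reward $-1$ per step, the expert's value on $\mathcal U_t$ is the known number $t-T$.

A learner receives all parameters, $D$, $\mathcal G$, a model $M$, a cloned policy $\pi^{\rm BC}$, and $n$ independent demonstrations. We write $S_t$ for the demonstrated states at time $t$. There are two settings.

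**Without environment interactions.** The learner gets nothing else.

**With environment interactions.** During training, the learner may also evaluate each map $M^\star_t$ at $N$ adaptively chosen state-action pairs. This covers $N$ episodes, even with resets.

The learner outputs a policy, which may be randomized and history-dependent. The policy is run from a fresh $s_0\sim D$. Success probabilities are taken over both training and this run.

**Why rare states are not enough.** A fresh expert trajectory is likely to stay near $O(T)$ demonstrations at all times. A hard instance must therefore force the learner into a region that the expert almost never enters. It must do so even when the learner makes deliberate errors in order to reach better-covered states. We also want the dynamics to create this region from a uniform start, using maps whose derivatives are bounded independently of $T$.

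## 4 Theoretical Results

The first two assumptions are time-indexed forms of Assumptions 4.1 and 4.2 of Luo et al.

**Assumption 1 (Local errors).** On $\mathcal U_t$ we have $\|\pi^{\rm BC}_t-\pi^{\rm e}_t\|\le\delta_\pi$. Let $\zeta=2L\varepsilon+\delta_\pi$. If $s\in\mathcal N_\varepsilon(\mathcal U_t)$ and $\|a-\pi^{\rm BC}_t(s)\|\le\zeta$, then $\|M_t(s,a)-M^\star_t(s,a)\|\le\delta_M$.

**Assumption 2 (Local correctability).** Suppose $\bar s\in\mathcal U_t$, $\bar s'=M^\star_t(\bar s,\bar a)\in\mathcal U_{t+1}$ and $\|s-\bar s\|\le\varepsilon$. Then some action $a$ with $\|a-\bar a\|\le L\|s-\bar s\|$ satisfies
$$\operatorname{dist}(M^\star_t(s,a),\mathcal U_{t+1})\le\gamma\|s-\bar s\|.\tag{4.1}$$

The next two quantify regularity and low dimension. The case $r=1$ is the Lipschitz case.

**Assumption 3 (Regularity).** The map $M^\star_t$ is $K$-Lipschitz in the state. The maps $M^\star_t$ and $\pi^{\rm e}_t$, and their derivatives up to order $r-1$, are $L$-Lipschitz. The policy $\pi^{\rm BC}_t$ is $L$-Lipschitz. The nearest-point projection onto $\mathcal U_t$ is $L$-Lipschitz on $\mathcal N_\varepsilon(\mathcal U_t)$.

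**Assumption 4 (Low dimension).** Each $\mathcal U_t$ lies in the ball of radius $L$ about the origin. For every $h\in(0,1]$, it can be covered by at most $(L/h)^m$ sets of diameter at most $h$.

Throughout, $m,r,k$ are positive integers, and
$$d\ge m+k+2,\quad K>1,\quad 0<\gamma<1,\quad 0<\delta_\pi\le1,\quad L\ge L_0,\quad 0<\varepsilon\le\varepsilon_0.$$
Here $L_0$ and $\varepsilon_0\le1$ depend only on $(m,r,K)$. An *instance* is a system satisfying Assumptions 1–4. Let $n^\star(T,\delta_M)$ be the least $n$ for which some learner without interactions succeeds with probability at least $0.9$ on every instance.

**Theorem 4.1.** Fix all parameters except $T$ and $\delta_M$. There are $c,C>0$ such that, for $T\ge C$:

1. If $\delta_M\ge CK^{-T}$, then $cK^{mT/r}\le n^\star(T,\delta_M)\le CK^{mT/r}$. The upper bound uses neither $M$, nor $\pi^{\rm BC}$, nor Assumption 2.
2. If $\delta_M\le cK^{-T}$, then $n^\star(T,\delta_M)\le CT$.

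Both upper bounds are attained by open-loop plans. The lower bound is a case of the following result.

**Theorem 4.2.** There is $C_0$, depending only on $(m,r,K)$, with the following property. Let $\Lambda=\delta_\pi K^T$ and suppose $\min\{\delta_M,\delta_\pi\}\ge C_0/\Lambda$. For every learner with $n$ demonstrations and $N$ queries per time step, there is an instance on which
$$\Pr[\text{success}]\le 0.3+C_0(n+N)\Lambda^{-m/r}+(N+1)2^{-k}.$$
This instance satisfies (4.1) with $\gamma=0$. If $r=1$ or $m\ge2$, its initial distribution is uniform on an $m$-dimensional cube.

For example, $\delta_M=\delta_\pi=K^{-T/3}$ still requires exponentially many demonstrations when $N=0$. If $\delta_\pi$ is fixed and $k\ge(mT/r)\log_2K$, success with probability $1/2$ requires $n+N=\Omega(K^{mT/r})$.

We next ask what makes self-correction useful. Put $\rho=(1-\gamma)\varepsilon/5$. An instance has *coverage* $p$ if, for every $t$, each ball of radius $\rho/2$ centered in $\mathcal U_t$ contains the expert's state at time $t$ with probability at least $p$.

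**Theorem 4.3.** Suppose $\delta_M\le\rho$. Success with probability at least $0.9$ is possible in each of the following cases. The first three use no interactions.

1. The learner is given conservatively extrapolated values $V_t(s)=t-T-\lambda\operatorname{dist}(s,\mathcal U_t)\pm\delta_V$, with $\lambda>0$ and $\delta_V\le\lambda\rho$. Then $n=0$ suffices.
2. Assumption 2 holds with $\{\bar s'\}$ in place of $\mathcal U_{t+1}$ in (4.1). Then $n=O(1)$ suffices.
3. The instance has coverage $p$. Then $n=O(p^{-1}\log(2T))$ suffices.
4. The learner has $N=C^{d+k}$ queries per time step, for a suitable $C$ independent of $d,k,T$. Then $n=0$ suffices.

Conversely, let $r=1$ and fix $\delta_M>0$. For all small enough $p$ and large enough $T$, a learner without interactions needs $\Omega(\min\{1/p,K^{mT}\})$ demonstrations to succeed with probability $0.9$ on all instances of coverage $p$.

Case 1 is the guarantee of Luo et al. in our notation, included for comparison. Case 2 shows that the exponential cost comes from correcting to a set rather than to a trajectory. Case 4 shows that the dimension must grow linearly in $T$ for an exponential lower bound on $N$.

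**Discussion: could better negative sampling help?** Theorem 4.2 covers every way of generating synthetic samples from the data and the model. It also survives strong prior knowledge about the value function. When $k=1$, our hard family has only two exact conservative value functions for each $\lambda$, and the learner may be told both. Demonstrations almost never reveal which one is correct.

## 5 Main Construction

The system has an unstable, unactuated mode that saturates. On most episodes, the expert's first action puts this mode exactly at equilibrium. The learner misses slightly and slides along $\mathcal U$ into a rare region. There it must steer toward a hidden vector $\sigma$.

Write $T=\ell+b+2$, where $\ell$ steps amplify the first error and $b\ge1$ steps are used for steering. In this section and Appendix A, constants depend only on $(m,r,K)$, and $\ell$ is at least a large constant. The state is $(x,z,w)\in\mathbb R^m\times\mathbb C\times\mathbb R^k$. Any further coordinates are ignored and set to zero. Let $X=[-1,1]^m$.

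**The unstable mode.** Obtain $f$ by convolving $u\mapsto\max\{-1,\min\{1,Ku\}\}$ with a smooth even probability density of sufficiently small support. Then $f$ is odd, nondecreasing, $K$-Lipschitz, and concave on $[0,\infty)$. It equals $Ku$ for $|u|\le1/(2K)$, and it equals $1$ for $u\ge\kappa$, where $\kappa<1$. By induction, its iterates satisfy
$$f^j(u)\ge\min\{K^ju,1/2\}\qquad(u\ge0).\tag{5.1}$$
Concavity gives $f(u)\ge\min\{1,u/\kappa\}$ for $u\ge0$, so $f^{j_0}(1/2)=1$ for some constant $j_0$. Set $\eta=K^{j_0-\ell}$. Let $F$ apply $f$ to each coordinate, so that $F(\mathbb R^m)=F(X)=X$.

**The initial collapse.** Let $\chi:\mathbb R^m\to[0,1]$ equal $1$ on $X$ and vanish outside $2X$. For $r\ge2$, take $\chi$ smooth. For $r=1$, take $\chi(u)=\min\{1,(2-\|u\|_\infty)_+\}$. Define
$$\Phi(x)=\big(u_1\chi(u),\,u_2\chi(u/2),\dots,u_m\chi(u/2)\big),\qquad u=x/H,$$
where the constant $H\ge1$ makes $\Phi$ $\tfrac12$-Lipschitz. Using two cutoffs ensures that, wherever the first coordinate of $\Phi$ is nonzero, the others have not been collapsed.

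The initial state is $(x_0,0,0)$ with $x_0$ uniform on $X_0=40HX$. The one exception is $m=1<r$. There we give $4HX$ total mass $K^{-\ell}$, and make the distribution uniform on $4HX$ and on $X_0\setminus4HX$ separately. In all cases the density is at most twice the uniform density, and $\Pr[\Phi(x_0)\ne0]\le0.1$.

**The hidden first action.** Divide $X_0$ into $R^m$ cells $Q$, with lower corners $x_Q$ and side $\Delta=80H/R$. Fix a smooth bump $B$ with values in $[0,1]$, compactly supported in $(0,1)^m$ and equal to $1$ on a set of volume $0.95$. For hidden coefficients $\beta_Q\in[-1,1]$, let
$$g(x)=c_0\Delta^r\sum_Q\beta_QB\big((x-x_Q)/\Delta\big).$$
Choose the constant $c_0$ so that, whenever $\Delta\le1$, the derivatives of $g$ of orders $1,\dots,r$ have norm at most $1/2$. Let $R$ be the largest integer with $c_0\Delta^r\ge10\eta$. For large $\ell$,
$$\Delta\le1,\qquad R\ge cK^{\ell/r},\qquad\sup|g|\le10\cdot2^r\eta.\tag{5.2}$$

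**The rare region.** Define a scalar map $\tau$, a point $\xi$ and an open set $Z$ containing $\pm\xi$ as follows.

- For $r\ge2$, let $\tau$ be the identity, $\xi=e_1$, and $Z=\{x:x_1\ne0,\ |x_j|<1/2\text{ for }j\ge2\}$.
- For $r=1$, let $\tau$ clip to $[-K^{-\ell}/4,K^{-\ell}/4]$, $\xi=e_1/4$, and $Z=\{x:x_1\ne0,\ \|x\|_\infty<1/2\}$.

Fix a smooth $\psi:\mathbb R^m\to[-1,1]$, compactly supported in $Z$, with $\psi(\pm\xi)=\pm1$. Choose $\alpha\in(0,1/2]$ so that $x\mapsto\alpha e^{i\pi\psi(x)}$ is $1$-Lipschitz.

**The hidden continuation.** Let $W$ be a set of $2^k$ points in the unit ball of $\mathbb R^k$, at pairwise distance at least $1/2$. Such a set exists by a volume argument. For hidden $\sigma\in W$, put
$$\omega_0=0,\qquad\omega_j(z)=K^{j-b}(\alpha-\operatorname{Re}z)\sigma\quad(1\le j\le b).$$
Let $P(z)=\alpha f(|z|/\alpha)\,z/|z|$, with $P(0)=0$. This map is smooth and $K$-Lipschitz. It fixes the circle $|z|=\alpha$ and sends $\{|z|\ge\kappa\alpha\}$ onto that circle.

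**The last step.** Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The function $\chi_1$ equals $1$ on $(-\infty,-\alpha]$ and $0$ on $[0,\infty)$. The radial function $\chi_2$ equals $1$ for $\|w\|\le\alpha/8$ and $0$ for $\|w\|\ge\alpha/4$. Set
$$v_\sigma(z,w)=2\varepsilon\,\chi_1(\operatorname{Re}z)\big(1-\chi_2(w-\omega_b(z))\big).$$

The dynamics and the expert are given by the following table, in which $a^{(1)}$ is the first coordinate of $a$.

| Time $t$ | $M^\star_t((x,z,w),a)$ | $\pi^{\rm e}_t(x,z,w)$ |
|---|---|---|
| $0$ | $\big(F(\Phi(x)+\tau(a^{(1)}-g(x))e_1),0,0\big)$ | $(g(x),0,\dots,0)$ |
| $1\le t<\ell$ | $(F(x),0,0)$ | $0$ |
| $\ell$ | $(0,\alpha e^{i\pi\psi(x)},0)$ | $0$ |
| $\ell+j$, for $1\le j\le b$ | $(0,P(z),Kw+a)$ | $\omega_j(P(z))-Kw$ |
| $T-1$ | $(0,v_\sigma(z,w),0)$ | $0$ |

The goal is $\mathcal G=\mathcal N_\varepsilon(\{0\})$ and the cloned policy is $\pi^{\rm BC}\equiv0$. The model $M_0$ is $M_0^\star$ with $g$ replaced by zero, $M_{T-1}\equiv0$, and $M_t=M_t^\star$ at all other times. None of $D,\mathcal G,M,\pi^{\rm BC}$ depends on $(\beta,\sigma)$.

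The following lemmas are proved in Appendix A.

**Lemma 5.1.** If $K^{1-b}\le\delta_\pi$ and $CK^{-\ell}\le\min\{\delta_M,\delta_\pi\}$, then every $(\beta,\sigma)$ gives an instance, and (4.1) holds with $\gamma=0$.

**Lemma 5.2.** At time $\ell$, the expert's $x$-coordinate lies in $Z$ with probability at most $K^{-m\ell/r}$. In contrast, if $\Phi(x_0)=0$ and the first action satisfies $|a^{(1)}-g(x_0)|\ge\eta$, then $z=-\alpha$ at times $\ell+1,\dots,T-1$, whatever actions follow.

**Lemma 5.3.** Draw the $\beta_Q$ and $\sigma$ independently and uniformly. The average success probability of every learner is at most
$$0.3+C(n+N)K^{-m\ell/r}+(N+1)2^{-k}.$$

One well-placed expert label would solve these instances. At the state $(0,-\alpha,0)\in\mathcal U_{\ell+1}$, which the learner reaches on its own, the expert's action is $2\alpha K^{1-b}\sigma$. A learner that knows $\sigma$ succeeds by following $\pi^{\rm e}$ from time $1$ on.

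## 6 Conclusion

In the class we study, local correctability and an accurate model do not improve the minimax rate of imitation until the model error falls to order $K^{-T}$. Above that level, learning the conservative value function assumed by Luo et al. can take exponentially many demonstrations. Correctability to individual trajectories removes this cost, as does good coverage of all of $\mathcal U$.

These are worst-case statistical results. Our planners need not be computationally efficient, and we do not claim that the $O(T)$ bound is tight. We also leave open whether a uniform initial distribution permits a smaller exponent when $m=1$ and $r\ge2$.

## A Missing Proofs in Section 5

**Proof of Lemma 5.1.** We first identify the reachable sets. We have $\Phi(X_0)\supseteq X$, and $\psi(X)=[-1,1]$ by continuity. Hence
$$\mathcal U_0=X_0\times\{0\}\times\{0\},\qquad\mathcal U_t=X\times\{0\}\times\{0\}\quad(1\le t\le\ell),$$
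$$\mathcal U_{\ell+1+j}=\{(0,z,\omega_j(z)):|z|=\alpha\}\quad(0\le j\le b).$$
Take $\varepsilon_0\le\alpha\min\{1/16,1-\kappa\}$. Since $\omega_b$ is $1$-Lipschitz, every point of $\mathcal N_\varepsilon(\mathcal U_{T-1})$ satisfies $\|w-\omega_b(z)\|\le2\varepsilon\le\alpha/8$. Thus $v_\sigma=0$ on this neighborhood, and $\mathcal U_T=\{0\}$.

*Assumption 1.* The model errs by at most $K\sup|g|$ at time $0$. At later times it is exact on $\mathcal N_\varepsilon(\mathcal U_t)$. On the reachable sets, the expert's action has norm at most $\sup|g|$ at time $0$ and at most $2\alpha K^{1-b}\le\delta_\pi$ at time $\ell+1$. It vanishes at all other times, because $\omega_j=K\omega_{j-1}$ for $j\ge2$. Now apply (5.2).

*Assumption 2.* For $t\le\ell$, every output of $M_t^\star$ lies in $\mathcal U_{t+1}$. For $t=T-1$, this holds for all states in $\mathcal N_\varepsilon(\mathcal U_t)$. In these cases take $a=\bar a$.

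For $t=\ell+j$ with $1\le j\le b$, the condition $M_t^\star(\bar s,\bar a)\in\mathcal U_{t+1}$ forces $\bar a=\pi_t^{\rm e}(\bar s)$. Take $a=\pi_t^{\rm e}(s)$, so that $\|a-\bar a\|\le2K\|s-\bar s\|$. The next state is $(0,P(z),\omega_j(P(z)))$. It lies in $\mathcal U_{t+1}$ because $|z|\ge\alpha-\varepsilon\ge\kappa\alpha$.

*Assumption 3.* At time $0$, the argument of $F$ is $1$-Lipschitz in the state, so $M_0^\star$ is $K$-Lipschitz in the state. The intermediate maps are $K$-Lipschitz in the state by construction. The last map is $C\varepsilon$-Lipschitz, which suffices for small $\varepsilon_0$.

Every map in the table is assembled from a bounded number of pieces: $g$, affine maps with bounded linear part, fixed functions with the required bounded derivatives, and, for $r=1$, the $1$-Lipschitz clip $\tau$. Derivatives of the radial function $\chi_2$ have operator norms bounded independently of $k$. The chain rule gives the smoothness bounds with a constant $L_0$.

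For the projection, each $\mathcal U_t$ is either convex or a planar ellipse with semi-axes $\alpha$ and $\alpha'\in[\alpha,\sqrt2\alpha]$. Such an ellipse has reach $\alpha^2/\alpha'\ge\alpha/\sqrt2$. For a set of reach at least $\varrho>\varepsilon$, the nearest-point projection is $\varrho/(\varrho-\varepsilon)$-Lipschitz on the $\varepsilon$-neighborhood (Federer, 1959, Theorem 4.8(8)). Here this constant is at most $2$.

*Assumption 4.* Each $\mathcal U_t$ is an $m$-dimensional cube, an ellipse or a point, and lies in a ball of constant radius about the origin. ∎

**Proof of Lemma 5.2.** The expert's $x$-coordinate at time $\ell$ is $F^\ell(\Phi(x_0))$. Suppose it lies in $Z$, and put $u=x_0/H$. Since $f(0)=0$, the first coordinate of $\Phi(x_0)$ is nonzero, so $u\in2X$. Therefore $\chi(u/2)=1$, and (5.1) gives $|u_j|<K^{-\ell}$ for every $j\ge2$. There are three cases.

- If $m,r\ge2$, this event has probability at most $K^{-(m-1)\ell}$, and $m-1\ge m/r$.
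- If $m=1<r$, the event $u\in2X$ has probability at most $K^{-\ell}$ by the choice of $D$.
- If $r=1$, then (5.1) also gives $0<|u_1|\chi(u)<K^{-\ell}$. The other coordinates lie in $[-1,1]$, so either $|u_1|<K^{-\ell}$ or $0<2-|u_1|<K^{-\ell}$. The probability is at most $K^{-m\ell}$.

For the second claim, let $e=a^{(1)}-g(x_0)$. The $x$-coordinate at time $\ell$ is $f^\ell(\tau(e))e_1$. If $r\ge2$, then (5.1) gives $|f^{\ell-j_0}(e)|\ge1/2$, and hence $|f^\ell(e)|=1$. If $r=1$, then $|\tau(e)|=K^{-\ell}/4$, and all $\ell$ applications of $f$ occur in its linear range.

In both cases the state reaches $\pm\xi$. The next step sets $z=\alpha e^{\pm i\pi}=-\alpha$, which $P$ fixes. ∎

**Proof of Lemma 5.3.** We compare the real experiment with a *reference experiment* that does not depend on $\sigma$. In it, the expert uses $0$ in place of $\sigma$, and the last map uses
$$v_\varnothing(z,w)=2\varepsilon\chi_1(\operatorname{Re}z)$$
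in place of $v_\sigma$. The two experiments share $\beta$, all initial states, and the learner's randomness.

*The two experiments usually agree.* A demonstration that avoids $Z$ at time $\ell$ has $z=\alpha$, $w=0$ and zero actions at times $\ell+1,\dots,T-1$. It ends at the origin and is identical in the two experiments. By Lemma 5.2, all demonstrations avoid $Z$ at time $\ell$, except with probability at most $nK^{-m\ell/r}$.

Next, if $v_\sigma(z,w)\ne v_\varnothing(z,w)$, then
$$\operatorname{Re}z<0\qquad\text{and}\qquad\|w-(\alpha-\operatorname{Re}z)\sigma\|<\alpha/4.$$
For such $z$, the points $(\alpha-\operatorname{Re}z)\sigma$ with $\sigma\in W$ are more than $\alpha/2$ apart. So for each $(z,w)$, at most one $\sigma$ makes the two maps differ.

Apart from the demonstrations, the reference experiment evaluates the last map at no more than $N+1$ points: the queries and the test state. These points are independent of $\sigma$. The maps therefore agree at all of them, except with probability at most $(N+1)2^{-k}$. Outside the two exceptional events, induction over the learner's operations shows that the experiments coincide.

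*The learner usually fails in the reference experiment.* Call a cell *touched* if it contains the $x$-coordinate of a demonstration's initial state or of a query to $M_0^\star$. Boundary points are assigned to a single cell. At most $n+N$ cells are touched.

Condition on the learner's randomness, the demonstrations' initial states, and the sequence of touched cells with their coefficients. These determine the learned policy. Each newly touched cell is chosen using only earlier information, so the untouched coefficients remain independent and uniform.

The test point $x_0$ is independent of training. Consider the following events.

- The point lies in a touched cell. This has probability at most $2(n+N)/R^m$.
- We have $\Phi(x_0)\ne0$. This has probability at most $0.1$.
- The bump of its cell differs from $1$ at $x_0$. This has probability at most $0.1$.

Given any $x_0$ outside these events, the first action is determined, while $g(x_0)$ is uniform on an interval of length at least $20\eta$. Thus $|a^{(1)}-g(x_0)|<\eta$ with probability at most $0.1$. Otherwise Lemma 5.2 gives $z=-\alpha$ at time $T-1$. Then $v_\varnothing=2\varepsilon$, and the trajectory misses $\mathcal G$.

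Adding all these probabilities and using $R\ge cK^{\ell/r}$ proves the lemma. ∎

## B Missing Proofs in Section 4

**Proof of Theorem 4.2.** Take $b=1+\lceil\log_K(1/\delta_\pi)\rceil$ and $\ell=T-b-2$. Then $K^{1-b}\le\delta_\pi$ and $K^\ell\ge\Lambda/K^4$. The hypothesis gives $\Lambda\ge C_0$. So for large $C_0$, the integer $\ell$ is large enough and Lemma 5.1 applies. Some $(\beta,\sigma)$ has success probability at most the average in Lemma 5.3. ∎

For the upper bounds, we use a standard fact. If the support of a distribution is split into $J$ pieces, at most $J$ of $n+1$ independent samples are alone in their pieces. By exchangeability and Assumption 4, a fresh expert state $s_t$ satisfies
$$\Pr[\operatorname{dist}(s_t,S_t)>h]\le\frac{(L/h)^m}{n+1}\qquad(0<h\le1).\tag{B.1}$$

Both upper bounds in Theorem 4.1 use the same planner. Given sets $\Gamma_t$ of triples, a *plan* from $s_0$ is a sequence with
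$$y_0=s_0,\qquad(y_t,a_t,y_{t+1})\in\Gamma_t\quad(0\le t<T),\qquad\operatorname{dist}(y_T,S_T)\le\varepsilon/2.$$
The learner picks any plan, if one exists, and executes its actions without feedback.

**Lemma B.1.** Suppose $\|y'-M_t^\star(y,a)\|\le\eta_t$ for all $(y,a,y')\in\Gamma_t$, and $\sum_{t<T}K^{T-1-t}\eta_t\le\varepsilon/2$. Then every plan succeeds.

*Proof.* The true states satisfy $\|s_{t+1}-y_{t+1}\|\le K\|s_t-y_t\|+\eta_t$. Hence $\|s_T-y_T\|\le\varepsilon/2$, and $s_T\in\mathcal N_\varepsilon(S_T)\subseteq\mathcal G$. ∎

The next lemma predicts the expert's transition $\Psi_t(s)=\big(\pi_t^{\rm e}(s),M_t^\star(s,\pi_t^{\rm e}(s))\big)$ on a set where the prediction is guaranteed to be accurate.

**Lemma B.2.** For $0<h\le1$, the demonstrations determine a set $A_t\subseteq\mathbb R^d$ and a map $\widehat\Psi_t$ with $\|\widehat\Psi_t-\Psi_t\|\le C_1h^r$ everywhere on $A_t$. A fresh expert state at time $t$ lies outside $A_t$ with probability at most $C_1h^{-m}/(n+1)$. The constant $C_1$ depends only on $d,m,r,L$.

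*Proof.* Partition $\mathbb R^d$ into half-open grid cubes of side $h$. At most $2^d(L/h)^m$ of them meet $\mathcal U_t$. Let $\phi(y)\in\mathbb R^\nu$ list the monomials in $y$ of degree less than $r$.

Put $y$ in $A_t$ if
$$\phi(y)=\sum_jc_j\phi(s^j),\qquad|c_j|\le1,$$
for at most $\nu$ states $s^j\in S_t$ lying in the same cube as $y$. For one such representation, set $\widehat\Psi_t(y)=\sum_jc_j\Psi_t(s^j)$. The values $\Psi_t(s^j)$ are recorded in the demonstrations.

By the chain rule, the derivative of $\Psi_t$ of order $r-1$ is Lipschitz, with a constant depending only on $L$ and $r$. Let $q$ be the Taylor polynomial of $\Psi_t$ of degree $r-1$ at $y$. Then $\Psi_t(y)=q(y)=\sum_jc_jq(s^j)$, and $\|q(s^j)-\Psi_t(s^j)\|\le C(\sqrt d\,h)^r$. This proves the error bound.

Now consider $n+1$ independent expert states at time $t$. In each cube, choose from their feature vectors a basis of the span that maximizes the absolute determinant within that span. By Cramer's rule, every other feature vector in the cube has coefficients in $[-1,1]$ in this basis. So at most $\nu$ samples per cube lie outside the set $A_t$ built from the other $n$ samples. By exchangeability, the required probability is at most $\nu2^d(L/h)^m/(n+1)$. ∎

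**Proof of Theorem 4.1.** For the lower bound, apply Theorem 4.2 with $N=0$. Its hypothesis holds when $\delta_M\ge CK^{-T}$ and $T\ge C$. Since $2^{-k}\le1/2$, success with probability $0.9$ requires $n\ge(\delta_\pi K^T)^{m/r}/(10C_0)$.

For the upper bound in part 1, apply Lemma B.2 with $h_t=\theta K^{(t/2-T)/r}$, where $\theta\le1$ is a small constant. Let
$$\Gamma_t=\{(y,a,y'):y\in A_t,\ \|(a,y')-\widehat\Psi_t(y)\|\le C_1h_t^r\}.$$
Each triple satisfies $\|(a,y')-\Psi_t(y)\|\le2C_1h_t^r$, so we may take $\eta_t=2(1+L)C_1h_t^r$. For small $\theta$,
$$\sum_{t<T}K^{T-1-t}\eta_t\le2(1+L)C_1\theta^r\sum_{t\ge0}K^{-t/2}\le\varepsilon/2.$$
The expert's own trajectory from $s_0$ is a plan, except with probability at most
$$\frac{(2L/\varepsilon)^m+C_1\theta^{-m}K^{mT/r}\sum_{t\ge0}K^{-mt/(2r)}}{n+1}.$$
This is at most $0.1$ for some $n=O(K^{mT/r})$, and Lemma B.1 applies.

For part 2, let $\Gamma_t$ consist of the triples with
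$$\operatorname{dist}(y,S_t)\le\varepsilon/2,\qquad\|a-\pi^{\rm BC}_t(y)\|\le\zeta,\qquad\|y'-M_t(y,a)\|\le\delta_M.$$
Assumption 1 gives $\eta_t=2\delta_M$, so Lemma B.1 applies when $\delta_M\le\varepsilon(K-1)K^{-T}/4$. By (B.1), the expert's trajectory is a plan, except with probability at most $(T+1)(2L/\varepsilon)^m/(n+1)$. ∎

**Proof of Theorem 4.3.** We begin with the correction argument of Luo et al. (their Lemma 4.5). Let $s$ be within $\varepsilon$ of some $\bar s\in\mathcal U_t$. Apply Assumption 2 with $\bar a=\pi_t^{\rm e}(\bar s)$. The resulting action is within $L\varepsilon+\delta_\pi+L\varepsilon=\zeta$ of $\pi_t^{\rm BC}(s)$. It leads to within $\gamma\varepsilon$ of a target set $Y$, where $Y=\mathcal U_{t+1}$ in general and $Y=\{\bar s'\}$ in case 2.

Suppose $\hat d$ approximates $\operatorname{dist}(\cdot,Y)$ uniformly within $\rho$. Choose $a$ to minimize $\hat d(M_t(s,a))$ over the $\zeta$-ball about $\pi_t^{\rm BC}(s)$, up to an error $\rho$. Comparing $a$ with the correcting action gives
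$$\operatorname{dist}(M_t^\star(s,a),Y)\le\gamma\varepsilon+2\delta_M+3\rho\le\varepsilon.\tag{B.2}$$

*Case 1.* Use $\hat d=(t+1-T-V_{t+1})/\lambda$ and iterate (B.2).

*Case 2.* By (B.1), once $n\ge10(L/\varepsilon)^m$, some demonstration starts within $\varepsilon$ of $s_0$ with probability at least $0.9$. Track it using (B.2), with $Y$ its next state.

*Case 3.* Each $\mathcal U_t$ has a $(\rho/2)$-net of at most $(2L/\rho)^m$ of its own points. Except with probability $T(2L/\rho)^me^{-np}$, every net point at times $1,\dots,T$ is within $\rho/2$ of the corresponding set $S_t$. On this event, (B.2) applies with $\hat d=\operatorname{dist}(\cdot,S_{t+1})$.

*Case 4.* The set
$$\Omega_t=\{(s,a):\|s\|\le L+\varepsilon,\ \|a-\pi_t^{\rm BC}(s)\|\le\zeta\}$$
lies in a ball whose radius is independent of $d,k,T$. It therefore has a $(\rho/L)$-net of size at most $C^{d+k}$. Querying this net gives a nearest-neighbor model $\widetilde M_t$ with error at most $\rho$ on $\Omega_t$.

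Put $Y_T=\mathcal G$. Let $Y_t$ consist of the states $s$ for which some $(s,a)\in\Omega_t$ has $\mathcal N_\rho(\{\widetilde M_t(s,a)\})\subseteq Y_{t+1}$. From $Y_t$, the learner can guarantee reaching $Y_{t+1}$. Since $\gamma\varepsilon+2\rho\le\varepsilon$, backward induction using the correcting action gives $\mathcal N_\varepsilon(\mathcal U_t)\subseteq Y_t$. In particular, $\mathcal U_0\subseteq Y_0$.

*The converse.* In the construction with $r=1$, the expert's map $s_0\mapsto s_t$ is $K^\ell$-Lipschitz on $\mathcal U_0$ for every $t$. Indeed, $F^j\circ\Phi$ is $(K^j/2)$-Lipschitz, and passing from $x$ to $(z,\omega_j(z))$ costs a factor of at most $\sqrt2$. Since $D$ is uniform on a cube, the instance has coverage $c_1K^{-m\ell}$, for some $c_1>0$ independent of $\ell$ and $b$.

Choose the largest $\ell$ such that
$$c_1K^{-m\ell}\ge p\qquad\text{and}\qquad b:=T-\ell-2\ge1+\lceil\log_K(1/\delta_\pi)\rceil.$$
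Then $K^{m\ell}=\Omega(\min\{1/p,K^{mT}\})$. For small $p$ and large $T$, Lemma 5.1 applies, and Lemma 5.3 with $N=0$ gives $n=\Omega(K^{m\ell})$. ∎

## C Time-Invariant Form of the Hard Instances

First compose each $M_t^\star$ and $M_t$ with the projection onto the ball of radius $L+1$. This makes the maps bounded. It affects only large values of $w$, so it changes neither the reachable sets nor the proofs of local accuracy, correctability and the lower bound.

Next add a real clock coordinate. When the clock is within $1/4$ of an integer $t\in\{0,\dots,T-1\}$, apply the map for time $t$ and set the clock to $t+1$. When it is within $1/4$ of $T$, output $(T,0)$. Interpolate linearly between these clock intervals, and extend constantly in the clock beyond them. The resulting dynamics are time-invariant and Lipschitz, with a constant that may exceed $K$ but is independent of $T$.

The reachable set is $\mathcal U=\bigcup_t\{t\}\times\mathcal U_t$, and the goal is the $\varepsilon$-ball about $(T,0)$. Since $\varepsilon<1/4$, local accuracy, correctability and Lipschitz projection can all be checked within a single time slice. The expert's value is the clock minus $T$, which is Lipschitz and increases by one at each step.

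These systems therefore meet the conditions that Assumptions 4.1–4.3 of Luo et al. place on the dynamics, the model, the cloned policy, the expert's value and $\mathcal U$. Each episode evaluates each time-indexed map once, so the bound of Theorem 4.2 holds for learners with $n$ demonstrations and $N$ episodes.
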